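\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\He}{\mathrm{He}}

\title{The Sample Complexity of Online SGD for Neural Architectures with Multivariate Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number $m$ of inputs of a nonlinearity affects the amount of data that a neuron needs to find the relevant directions of a target. The labels follow a Gaussian multi-index model in dimension $d$ with generative exponent $s\ge3$, and the orthonormal weights of the neuron are trained by online stochastic gradient descent (SGD). We prove that, up to logarithmic factors, no Lipschitz choice of nonlinearity and loss with a nondegenerate gradient makes progress before $d^{s-1}/m^{s/2-1}$ samples. We also prove that a radial nonlinearity attains this bound for every single-index model and every $1\le m\le d$. As the neuron passes from a ridge function to a radial basis function, the sample complexity thus decreases from the classical $d^{s-1}$ to $d^{s/2}$, the conjectured limit of efficient algorithms. The lower bound is unconditional. It rests on the construction of a convex set that contains the noise of SGD and is invariant under a prescribed family of multilinear maps.
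\end{abstract}

\section{Introduction}
Consider a learner that observes examples $(x,y)\in\R^d\times\R$, where $d$ is large and $y$ depends on $x$ only through a few unknown linear forms. This is a \emph{multi-index model}. Once the forms are known, a low-dimensional regression problem remains, so the expensive part is to find them. For Gaussian inputs, the cost is governed by an integer $s$, the generative exponent~\cite{DPLB,DLB}. With the best loss, a classical neuron trained by online SGD needs about $d^{s-1}$ samples~\cite{BGJ}. Specialized algorithms need about $d^{s/2}$, and statistical-query and low-degree lower bounds indicate that no efficient algorithm does better~\cite{DPLB}. The two rates differ as soon as $s\ge3$.

A neuron with an $m$-variate nonlinearity and orthonormal weights is a function
\begin{equation}\label{eq:neuron}
x\mapsto\rho(Ax-t),\qquad \rho:\R^m\to\R,\quad A\in\R^{m\times d},\quad AA^\T=I_m,\quad t\in\R^m.
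\end{equation}
We call $m$ its \emph{arity}. Extending the univariate theory of~\cite{OWSS,PN}, Parhi and Unser~\cite{PU} derived sums of such neurons from variational problems regularized through the $k$-plane transform, $k=d-m$. Their nonlinearities are radial, and their family runs from ridge functions ($m=1$) to radial basis functions ($m=d$). They relate these architectures to multi-index models and suggest that they can adapt to low-dimensional structure.

A representer theorem does not say whether training finds that structure, nor why one arity should be preferred to another. Larger arity is known to improve approximation rates for specially constructed nonlinearities~\cite{GSSV}, but this too leaves training aside. In this paper, we determine the benefit of arity for online SGD, and we show that radial nonlinearities realize all of it.

\subsection{Main Contributions and Road Map}
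Our main result, Theorem~\ref{thm:main}, identifies the sample complexity, up to logarithmic factors, as
\begin{equation}\label{eq:Tstar}
T_*=\frac{d^{\,s-1}}{m^{\,s/2-1}}.
\end{equation}

\paragraph{A Lower Bound for All Multivariate Nonlinearities}
For fewer than $T_*$ steps, the row space of $A$ stays as far from the relevant directions as a random subspace, again up to logarithmic factors. This holds for every multi-index model and every admissible pair of nonlinearity and loss (Definition~\ref{def:adm}). It covers step sizes almost up to the point where one update rotates the weights by an angle of order one. No symmetry or higher smoothness of $\rho$ is assumed. The main tool is Lemma~\ref{lem:body}, which constructs invariant convex sets for multilinear maps.

\paragraph{Optimality of Radial Nonlinearities}
For every single-index model and every $m$, one neuron with a radial nonlinearity recovers the hidden direction from $O(T_*\log^2d)$ samples. The algorithm uses one fresh sample per step, a constant step size, and the last iterate. In particular, SGD on the center of one radial basis function succeeds with $O(d^{s/2}\log^2d)$ samples.

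\paragraph{Connections to Prior Work}
At $m=1$, \eqref{eq:Tstar} is the rate of Ben Arous, Gheissari, and Jagannath~\cite{BGJ}. The rate $d^{s/2}$ has been reached by changing the algorithm: by smoothing the loss~\cite{DNGL}, taking partial traces~\cite{DPLB}, perturbing the weights~\cite{CWLYW}, or averaging Langevin iterates~\cite{WDL}. Joshi et al.~\cite{JKMS} traced the advantage of smoothing and partial traces to their use of the length of the input. Our neuron exploits the same information. Matrix-valued parameters have also been used to speed up stochastic gradient methods for tensor PCA~\cite{DGLF}.

The closest lower bound is that of Barzilai and Shamir~\cite{BS}. They allow unconstrained weights, trained upper layers, and non-Gaussian inputs. Their general theorem requires $d\gtrsim\bar\kappa^2m^2$, for a condition number $\bar\kappa\ge m$, and gives about $(d/(\bar\kappa m))^{s-1}$ steps when the population gradient vanishes to order $s-1$. To our knowledge, both the sharp dependence on $m$ and its optimality over nonlinearities are new. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:connections} compares the proofs with earlier methods.

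\section{Mathematical Preliminaries and Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|U\|_P=(\E|U|^P)^{1/P}$. A \emph{contraction of order $r$} is a linear map $(\R^m)^{\otimes r}\to\R^m$ of operator norm at most one. The letters $c,C$ denote positive constants that may change from line to line and never depend on $d$, $m$, or the step size.

\subsection{Hermite Tensors and Multi-Index Models}
In any dimension, the Hermite tensors are defined by
$e^{u\cdot X-|u|^2/2}=\sum_{r\ge0}\langle H_r(X),u^{\otimes r}\rangle/\sqrt{r!}$.
For a standard Gaussian $X$, each entry of $H_r(X)$ has $L^2$-norm at most one. Every $F\in L^2$ expands as $F=\sum_r\langle F_r,H_r\rangle$, with $F_r=\E[FH_r]$ and $\sum_r|F_r|^2=\E F^2$. In dimension one, $\He_r=\sqrt{r!}\,H_r$.

Let $W=[w_1\cdots w_q]\in\R^{d\times q}$ have orthonormal columns. A sample consists of $x\sim\mathcal N(0,I_d)$ and a label $y$ that is conditionally independent of $x$ given $\xi=W^\T x$. The law of $(\xi,y)$ is the \emph{link}, and it does not depend on $d$. The model is \emph{single-index} if $q=1$.

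\begin{definition}[\cite{DPLB,DLB}]
The \emph{generative exponent} $s$ of the link is the least $r\ge1$ for which $\E[H_r(\xi)\mid y]$ is not almost surely zero.
\end{definition}

We assume throughout that $3\le s<\infty$. For a matrix $A$ with orthonormal rows, we write
\[
X=Ax,\qquad Z=AW=[z_1\cdots z_q],\qquad \nu=\xi-Z^\T X .
\]

\begin{lemma}\label{lem:hermite}
Given $(\xi,y)$, the vector $X$ has law $\mathcal N(Z\xi,I-ZZ^\T)$, and
\begin{align*}
\E[H_r(X)\mid\xi,y]&=Z^{\otimes r}H_r(\xi),\\
\E[H_r(X)\otimes\nu\mid\xi,y]&=\sqrt{r+1}\,\big(Z^{\otimes r}\otimes(I-Z^\T Z)\big)H_{r+1}(\xi).
\end{align*}
\end{lemma}
\begin{proof}
The first claim is Gaussian conditioning. With $v=Z^\T u$, the conditional means of $e^{u\cdot X-|u|^2/2}$ and $\nu e^{u\cdot X-|u|^2/2}$ are therefore $e^{v\cdot\xi-|v|^2/2}$ and $(I-Z^\T Z)\nabla_ve^{v\cdot\xi-|v|^2/2}$. Compare the terms of degree $r$ in $u$.
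\end{proof}

\subsection{Online SGD on the Stiefel Manifold}
A loss $\mathcal L$ and a neuron \eqref{eq:neuron} define the \emph{objective} $\ell(y,X)=\mathcal L(y,\rho(X-t))$. Put $g=-\nabla_X\ell(y,X)$, with $g=0$ where the gradient does not exist. We draw $A_0$ uniformly from the Stiefel manifold $\{A:AA^\T=I_m\}$. Given independent samples $(x_n,y_n)$ and a step size $\eta>0$, we iterate
\begin{equation}\label{eq:sgd}
A_{n+1}=A_n\exp(\eta\Omega_n),\qquad \Omega_n=A_n^\T g_nx_n^\T-x_ng_n^\T A_n,\qquad g_n=g(y_n,A_nx_n).
\end{equation}
This is Riemannian SGD for the canonical metric~\cite{EAS}. For $m=1$ it is spherical SGD with geodesic steps. We write $z_{i,n}=A_nw_i$ and $Z_n=A_nW$. The symbol $\E_A$ denotes expectation over one sample at fixed $A$, and $\E_n$ denotes expectation given $A_0$ and the first $n$ samples.

We have $\Omega^3=-\theta^2\Omega$, where $\theta^2=|g|^2|x|^2-(g\cdot X)^2$. Hence $\exp(\eta\Omega)=I+a\Omega+b\Omega^2$, with $a=\sin(\eta\theta)/\theta$ and $b=(1-\cos\eta\theta)/\theta^2$. One step therefore changes $z_i$ by
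\begin{equation}\label{eq:step}
\Delta_i=\xi_if-(g\cdot z_i)h,\qquad
\begin{aligned}
f&=(a+b\,g\cdot X)g-b|g|^2X,\\
h&=(a-b\,g\cdot X)X+b|x|^2g.
\end{aligned}
\end{equation}
Here $|a|\le\eta$ and $0\le b\le\eta^2/2$. As functions of $\theta^2\ge0$, $a$ and $b$ have Lipschitz constants at most $\eta^3$ and $\eta^4$. If $|g|\le1$, Taylor's formula also gives
\begin{equation}\label{eq:taylor}
\big|\Delta_i-\eta\big(\xi_ig-(g\cdot z_i)X\big)\big|\le\tfrac12\eta^2|\Omega^2w_i|\le\tfrac12\eta^2|x|\big(|\xi_i|+|x||g\cdot z_i|\big).
\end{equation}

We shall use the following form of the Burkholder--Rosenthal inequality.

\begin{proposition}[{see~\cite[Theorem~4.1]{Pinelis}}]\label{prop:ros}
Let $P\ge2$ and $n\le e^P$. If $M_0,\dots,M_{n-1}$ are martingale differences in a Euclidean space, with $\E_jM_j=0$, then, for an absolute constant $C$,
\[
\Big\|\sum_jM_j\Big\|_P\le CP\Big(\Big\|\sum_j\E_j|M_j|^2\Big\|_{P/2}^{1/2}+\max_j\|M_j\|_P\Big).
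\]
\end{proposition}

\section{Main Results}
The lower bound applies to the following objectives.

\begin{definition}\label{def:adm}
Let $0<\kappa\le1$. A measurable function $\ell:\R\times\R^m\to\R$ is \emph{$\kappa$-admissible} if
\begin{enumerate}
\item $\ell(y,\cdot)$ is $1$-Lipschitz for every $y$;
\item $\E_0|g(y,X)|^2\ge\kappa$, where under $\E_0$ the label has its marginal law and $X\sim\mathcal N(0,I_m)$ is independent of it.
\end{enumerate}
\end{definition}

\begin{remark}
Any Lipschitz constant can be absorbed into $\eta$. The second condition only concerns the total size of the gradient, so the matrix $\E_0[gg^\T]$ may be singular. The objective may depend on $d$ and on the link.
\end{remark}

\subsection{Invariant Convex Sets}
At initialization, $z_i$ has length about $\sqrt{m/d}$. Two independent copies of it have an inner product of only about $\sqrt m/d$. The next lemma shows that the second quantity is the one that controls repeated applications of multilinear maps, even when their arguments depend on each other.

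\begin{lemma}\label{lem:body}
Let $\F$ be a nonempty finite family of contractions of orders between $2$ and $r_0$. Let $p$ be a positive integer with $\vartheta:=(|\F|+1)^24^{-p}\le1/(16m)$. Put $n_0=\lceil\log_2(4m)\rceil$, and let $P\ge2pr_0n_0$ be even. Suppose that a probability measure $\mu$ on $\R^m$ satisfies
\begin{equation}\label{eq:overlap}
\iint(u\cdot u')^P\,d\mu(u)\,d\mu(u')\le16^{-P}
\end{equation}
and has a finite $P$th moment. Then there is a symmetric convex set $\K\subset\{u:|u|\le m^{1/4}\}$ such that $\mu(\K)\ge1-4\vartheta$ and
\[
F(u_1\otimes\dots\otimes u_r)\in\K\qquad\text{for all $F\in\F$ of order $r$ and all }u_1,\dots,u_r\in\K .
\]
\end{lemma}

\begin{proof}
Let $\bar\mu$ be the average of $\mu$ and the uniform law on $\{e_1/4,\dots,e_m/4\}$. The left side of \eqref{eq:overlap} is $|\int u^{\otimes P}d\mu|^2$, so $\bar\mu$ also satisfies \eqref{eq:overlap} by the triangle inequality.

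Define \emph{trees} recursively. The identity is the tree of order one. If $F\in\F$ has order $r$ and $G_1,\dots,G_r$ are trees, then $F\circ(G_1\otimes\dots\otimes G_r)$ is a tree. Every tree is a contraction. A tree of order $n$ has at most $2n-1$ nodes, so there are at most $(|\F|+1)^{2n}$ of them.

Fix a tree $G$ of order $n\le r_0n_0$. The open set
\[
O=\big\{(u_1,\dots,u_n):|G(u_1\otimes\dots\otimes u_n)|>m^{1/4}2^{-n}\big\}
\]
is a countable union of products $O_1\times\dots\times O_n$ of open sets. Start from $\pi=0$ and $\mu_1=\dots=\mu_n=\bar\mu$, and process these products in turn. If $\epsilon=\min_i\mu_i(O_i)>0$, add $\epsilon\bigotimes_i\big(\mu_i|_{O_i}/\mu_i(O_i)\big)$ to $\pi$, and subtract the $i$th marginal of the added measure from $\mu_i$. In the limit, $\pi$ is carried by $O$ and has marginals $\bar\mu-\mu_i\le\bar\mu$. Moreover, each product has a factor with $\mu_i(O_i)=0$. Hence $\prod_i\operatorname{supp}\mu_i$ is disjoint from $O$, and $\bar\mu(\operatorname{supp}\mu_i)\ge1-\pi(O)$.

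Write $\mathbf u=u_1\otimes\dots\otimes u_n$. The matrix $G^\T G$ has rank at most $m$, and hence Frobenius norm at most $\sqrt m$. The inequalities of Cauchy--Schwarz and H\"older, with $2pn\le P$, give
\begin{align*}
\int|G\mathbf u|^{2p}d\pi&=\Big\langle(G^\T G)^{\otimes p},\int(\mathbf u\mathbf u^\T)^{\otimes p}d\pi\Big\rangle\\
&\le m^{p/2}\Big(\iint\prod_i(u_i\cdot u_i')^{2p}\,d\pi\,d\pi\Big)^{1/2}\le m^{p/2}16^{-pn}.
\end{align*}
Thus $\pi(O)\le4^{-pn}$.

Let $\mathcal E$ be the intersection of the sets $\operatorname{supp}\mu_i$ over all $i$ and all trees of order at most $r_0n_0$. Then $\bar\mu(\mathcal E^c)\le\sum_nn\vartheta^n\le2\vartheta<1/(2m)$. Hence $\mu(\mathcal E)\ge1-4\vartheta$, and $\mathcal E$ contains every $e_i/4$. On arguments from $\mathcal E$, a tree of order $n\le r_0n_0$ has values of norm at most $m^{1/4}2^{-n}$.

Let $\K$ be the closed symmetric convex hull of these values for the trees of order less than $n_0$. It contains $\mathcal E$, and therefore the ball of radius $1/(4\sqrt m)$. Applying $F\in\F$ to generators of $\K$ produces a value of a tree of order $n\le r_0n_0$. If $n<n_0$, this is a generator. Otherwise its norm is at most $m^{1/4}2^{-n_0}\le1/(4\sqrt m)$. In both cases it lies in $\K$. Multilinearity extends the invariance to all of $\K$.
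\end{proof}

\subsection{Dynamics for an Arbitrary Nonlinearity}\label{sec:dyn}
Put $L=\log d$ and $\Lambda=L^{15}$. In this subsection, $\ell$ is $\kappa$-admissible, constants depend only on $q,s,\kappa$, the dimension $d$ is large in terms of these three numbers, and
\begin{equation}\label{eq:regime}
m\le d/\Lambda^4,\qquad 0<\eta\le1/(\Lambda\sqrt d),\qquad 1\le T\le T_*/\Lambda^{2s}.
\end{equation}
We set
\[
\delta=\Lambda m^{1/4}d^{-1/2},\qquad \zeta=m^{1/4}\delta=\Lambda\sqrt{m/d},\qquad T_\eta=\min\{T,\lceil\eta^{-2}\rceil\},\qquad P=2\lfloor L^5/2\rfloor .
\]
Then $\delta\le\zeta\le1/\Lambda$ and $\delta^2\le d^{-1/2}$. The next two theorems describe the drift and the noise of SGD in the terms that Lemma~\ref{lem:body} requires.

\begin{theorem}\label{thm:drift}
There are deterministic $m\times m$ matrices $S$ and $\Gamma$, with $S$ invertible and $\Gamma$ positive definite, and a deterministic family $\F_0$ of at most $d^C$ contractions of orders between $2$ and $\lceil L\rceil$, with the following properties.
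\begin{enumerate}
\item $\sum_{n<T}\|S^n\Gamma^{1/2}\|\le C\sqrt{T_\eta}$.
\item If $\max_i|z_i|\le\zeta$, then
\[
z_i+\E_A\Delta_i=Sz_i+\Gamma^{1/2}\big(\phi_i(Z)+\varepsilon_i\big),\qquad |\varepsilon_i|\le C(dT_\eta)^{-1/2}.
\]
\item For every $Z=AW$, the vector $\phi_i(Z)$ is a finite sum of terms $c\,F(z_{i_1}\otimes\dots\otimes z_{i_r})$ with $F\in\F_0$. The scalars $c$ may depend on $Z$ and satisfy
\[
\sum|c|\,\delta^r\le\gamma\delta,\qquad\text{where }\gamma=C\delta^{s-2}/\sqrt d .
\]
\end{enumerate}
\end{theorem}

Since $\gamma=C\Lambda^{s-2}T_*^{-1/2}$, condition \eqref{eq:regime} implies that
\begin{equation}\label{eq:small}
\gamma\sqrt T\le C\Lambda^{-2}.
\end{equation}

\begin{theorem}\label{thm:noise}
There are a stopping time $\tau$ and random vectors $U_{i,n}\in L^P$, for $1\le i\le q$ and $0\le n\le T$, with the following properties.
\begin{enumerate}
\item For $n\le\min\{\tau,T\}$,
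\begin{equation}\label{eq:volterra}
z_{i,n}=U_{i,n}+\sum_{j<n}S^{n-1-j}\Gamma^{1/2}\phi_i(Z_j).
\end{equation}
\item If $U'$ is an independent copy of $U$, then $\|U_{i,n}\cdot U'_{i',n'}\|_P\le\delta^2/64$ for all indices.
\item Outside an event of probability at most $e^{-L^4}$, $\tau\le T$ implies that $|z_{i,\tau}|>\zeta$ or $|\phi_i(Z_\tau)|>\gamma\zeta$ for some $i$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:drift} and~\ref{thm:noise} are proved in Appendices~\ref{app:drift} and~\ref{app:noise}.

\subsection{Dynamics for a Radial Nonlinearity}\label{sec:radial}
Let $q=1$, and drop the index $i$. Choose a bounded function $\psi$ with $\E[\psi(y)\He_s(\xi)]>0$, for instance the sign of $\E[\He_s(\xi)\mid y]$. Put $\psi_j=\E[\psi(y)\He_j(\xi)]$ and
\[
\tilde\psi=\sum_{j\ge s}\frac{\psi_j}{(j-1)!}\,\He_{j-s}.
\]
Then $\E\tilde\psi(\xi)^2\le2\sum_j\psi_j^2/j!<\infty$ and $\E\tilde\psi(\xi)>0$.

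We say that $\sigma:\R\to\R$ is a \emph{profile on $[0,\bar\alpha]$} if $\sigma'$ is a Schwartz function and
\begin{equation}\label{eq:profile}
\E\big[\tilde\psi(\xi)\,\sigma^{(j)}\big(\alpha\xi+\sqrt{1-\alpha^2}\,\xi'\big)\big]>0\qquad(1\le j\le s,\ 0\le\alpha\le\bar\alpha),
\end{equation}
where $\xi'$ is an independent standard Gaussian. Profiles on $[0,1]$ exist. Indeed, $(u+u_0)^s$ satisfies \eqref{eq:profile} for large $u_0$, since the leading term in $u_0$ is a positive multiple of $\E\tilde\psi$. A sufficiently wide smooth cutoff changes the first $s$ derivatives arbitrarily little in Gaussian $L^2$, and so preserves \eqref{eq:profile}.

Given a profile and a constant $\lambda\ge1$, let $\beta=\lambda\sqrt m$ and
\begin{equation}\label{eq:radial}
\rho(v)=\sigma\Big(\frac{|v|^2-\beta^2-m}{2\beta}\Big),\qquad t=-\beta e_1,\qquad \mathcal L(y,\hat y)=-\psi(y)\hat y .
\end{equation}
For this neuron,
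\[
g=\psi(y)\,\sigma'(\Upsilon)\,(e_1+X/\beta),\qquad \Upsilon=X_1+\frac{|X|^2-m}{2\beta}.
\]
Since $|e_1+X/\beta|^2\le2+2|\Upsilon|$, we can rescale $\psi$, independently of $m$ and $\lambda$, so that $|g|\le1$. We assume that this has been done. Let $\alpha=e_1\cdot z$ be the overlap of $w$ with the first row of $A$.

\begin{proposition}\label{prop:radial}
Let $\sigma$ be a profile on $[0,\bar\alpha]$. There are $\lambda_0,c,C$, depending only on the link, $\psi$, $\sigma$, and $\bar\alpha$, such that the following holds for $\lambda\ge\lambda_0$ and $1\le m\le d$. The objective defined by \eqref{eq:radial} is $c$-admissible. If $0<\alpha\le\bar\alpha$ and $r=(\alpha^2+|z|^2/\beta)^{1/2}$, then
\begin{equation}\label{eq:raddrift}
\big|\E_A\Delta-\eta Q(e_1-\alpha z)\big|\le C\eta\,r^{s-2}\frac{|z|}\beta+C\eta^2d\Big(\frac1{\sqrt d}+\alpha+\frac{|z|}\beta\Big)
\end{equation}
for a scalar $Q\ge c\,\alpha r^{s-2}$.
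\end{proposition}

The proof is in Appendix~\ref{app:radial}.

\subsection{Optimality of Radial Nonlinearities}
We now combine these results.

\begin{theorem}\label{thm:main}
Consider a Gaussian multi-index model with generative exponent $3\le s<\infty$, and the iteration \eqref{eq:sgd}. Let $T_*=d^{s-1}/m^{s/2-1}$ and $\Lambda=(\log d)^{15}$.
\begin{enumerate}
\item Let $d\ge d_0(q,s,\kappa)$ and $1\le m\le d$. For every $\kappa$-admissible objective, every step size $0<\eta\le1/(\Lambda\sqrt d)$, and every integer $1\le T\le T_*/\Lambda^{2s}$,
\[
\mathbb P\Big(\max_{n\le T}\max_{i\le q}|A_nw_i|\le\Lambda^2\sqrt{m/d}\Big)\ge1-d^{-\log d}.
\]
\item Let $q=1$ and $0<\alpha_*<1$. There are $\psi,\sigma$ and positive constants $\lambda,\epsilon,\kappa,d_0$, depending only on the link and $\alpha_*$, such that the following holds for all $d\ge d_0$ and $1\le m\le d$. The objective \eqref{eq:radial} is $\kappa$-admissible, and the choices
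\[
\eta=\frac{\epsilon^2}{\sqrt{dT_*}\,\log d},\qquad T=\big\lceil\epsilon^{-3}T_*\log^2d\big\rceil
\]
give $\mathbb P\big(e_1\cdot A_Tw\ge\alpha_*\big)\ge1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of item 1]
The claim is trivial if $m>d/\Lambda^4$, so we assume \eqref{eq:regime}. Let $\F$ consist of the maps $F\in\F_0$ and the maps $S^n\Gamma^{1/2}F/\|S^n\Gamma^{1/2}\|$ with $F\in\F_0$ and $n<T$. Then $|\F|\le d^C$. Let $\mu$ be the average of the laws of the $q(T+1)$ vectors $2U_{i,n}/\delta$. It satisfies \eqref{eq:overlap} by Theorem~\ref{thm:noise}.

Apply Lemma~\ref{lem:body} with $p=\lceil L^2\rceil$ and $r_0=\lceil L\rceil$. Except with probability
\[
4q(T+1)\vartheta+e^{-L^4}\le e^{-L^2},
\]
all the $U_{i,n}$ lie in $\frac\delta2\K$ and the implication in item 3 of Theorem~\ref{thm:noise} holds. We work on this event.

We claim that $z_{i,n}\in\delta\K$ for all $i$ and all $n\le\min\{\tau,T\}$. Suppose that this holds at all times $j<n$. The invariance of $\K$ and item 3 of Theorem~\ref{thm:drift} give
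\[
S^{n-1-j}\Gamma^{1/2}\phi_i(Z_j)\in\|S^{n-1-j}\Gamma^{1/2}\|\,\gamma\delta\,\K .
\]
The sum in \eqref{eq:volterra} therefore lies in $C\gamma\sqrt T\delta\K$, which is contained in $\frac\delta2\K$ by \eqref{eq:small}. This proves the claim.

At all these times we also have $\phi_i(Z_n)\in\gamma\delta\K$. Since $\K$ has radius at most $m^{1/4}$, we obtain $|z_{i,n}|\le\zeta$ and $|\phi_i(Z_n)|\le\gamma\zeta$. Hence $\tau>T$, and $|z_{i,n}|\le\zeta=\Lambda\sqrt{m/d}$ for all $n\le T$.
\end{proof}

\begin{proof}[Proof of item 2]
Fix $\bar\alpha\in(\alpha_*,1)$ and a profile on $[0,\bar\alpha]$. The vector $z_0$ is distributed as the first $m$ coordinates of a uniform unit vector in $\R^d$. There is therefore an absolute constant $K_0\ge1$ such that, with probability at least $2/5$,
\begin{equation}\label{eq:init}
\alpha_0\ge\frac1{K_0\sqrt d},\qquad \frac1{K_0}\sqrt{\frac md}\le|z_0|\le K_0\sqrt{\frac md}.
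\end{equation}
Put $C_1=3/(1-\bar\alpha^2)$ and $K=\max\{3K_0^2+2C_1,\ 2K_0(1+2C_1),\ 1/\alpha_*\}$. Consider the region
\[
\mathcal R=\Big\{z:\ \frac1{K\sqrt d}\le\alpha\le\bar\alpha,\quad \frac1K\sqrt{\frac md}\le|z|\le K\sqrt m\,\alpha\Big\}.
\]
Let $\omega=(\sqrt m/d)^{(s-2)/2}=\sqrt{d/T_*}$, so that $\eta d=\epsilon^2\omega/\log d$. We take $\epsilon\le1$.

On $\mathcal R$ we have $|z|/\beta\le K\alpha/\lambda$ and $r^2\ge\sqrt m/(K^2\lambda d)$. Choose $\lambda$ large, and then $d$ large. The right side of \eqref{eq:raddrift} is then at most $\frac12(1-\bar\alpha^2)\eta Q$. Consequently, with $c_1>0$ independent of $\epsilon$,
\begin{equation}\label{eq:cone}
e_1\cdot\E_A\Delta\ge c_1\eta\omega\alpha,\qquad |\E_A\Delta|\le C_1\,e_1\cdot\E_A\Delta\qquad(z\in\mathcal R).
\end{equation}

Let $M_n$ be the martingale part of $z_n-z_0$. By \eqref{eq:taylor} and $\eta d\le1$, we have $\E_A(e_1\cdot\Delta)^2\le C\eta^2$ and $\E_A|\Delta|^2\le C\eta^2m$ for every $A$. Since $\eta^2T\le2\epsilon/d$, Doob's inequality shows that
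\begin{equation}\label{eq:doob}
\max_{n\le T}|e_1\cdot M_n|\le\frac1{K\sqrt d},\qquad\max_{n\le T}|M_n|\le\frac1K\sqrt{\frac md}
\end{equation}
except with probability $CK^2\epsilon$. For small $\epsilon$, \eqref{eq:init} and \eqref{eq:doob} hold together with probability at least $1/3$. We work on this event.

Let $B_n=\alpha_n-e_1\cdot M_n$, and suppose that $z_j\in\mathcal R$ for all $j<n$, where $n\le T$. By \eqref{eq:cone} and \eqref{eq:doob}, $B_n\ge\alpha_0$ and $\alpha_n\ge B_n/2\ge1/(2K_0\sqrt d)$. Moreover,
\[
|z_n-z_0|\le C_1B_n+|M_n|\le2C_1\alpha_n+|z_0|/2 .
\]
This gives $|z_n|\le(3K_0^2+2C_1)\sqrt m\,\alpha_n$. Since $\alpha_n\le|z_n|$, it also gives $|z_0|\le2(1+2C_1)|z_n|$. Hence $z_n\in\mathcal R$ unless $\alpha_n>\bar\alpha$.

As long as the iterates stay in $\mathcal R$, we have $B_{n+1}\ge(1+c_1\eta\omega/2)B_n$. Since $\eta\omega T\ge\epsilon^{-1}\log d$ and $B_n\le2$, they cannot stay there until time $T$ if $\epsilon$ is small. Thus $\alpha_n>\bar\alpha$ at some time $n\le T$.

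Suppose that the overlap later drops below $\alpha_*$, for the first time at $n'\le T$. Let $j<n'$ be the last time with $\alpha_j>\bar\alpha$. At the times strictly between $j$ and $n'$ we have $\alpha_*\le\alpha\le\bar\alpha$. These iterates lie in $\mathcal R$ because $K\ge1/\alpha_*$, so their drift is positive. The drift at time $j$ is at least $-C\eta$. Hence $\alpha_{n'}\ge\bar\alpha-C\eta-2/\sqrt d>\alpha_*$ for large $d$, a contradiction.
\end{proof}

\subsubsection{Discussion}
The step size in item 2 lies in the range of item 1. Thus, for every single-index model and $m=o(d/\Lambda^4)$, the best sample complexity over admissible objectives and these step sizes is $T_*$, up to logarithmic factors.

Both bounds come from the scale $\sqrt m/d$. At initialization, the square of one coordinate of $Ax$ has covariance of order $1/d$ with $\xi^2$. The normalized length $(|Ax|^2-m)/\sqrt m$ has covariance of order $\sqrt m/d$. A radial neuron uses the latter statistic, and Lemma~\ref{lem:body} shows that no other nonlinearity can do better. Running the proof with a Euclidean ball in place of $\K$ would only give the lower bound $d^{s-1}/m^{s-2}$.

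The theorem has the following limits. The nonlinearity and the bias are fixed during training. The lower bound is void for $m>d/\Lambda^4$, where optimality rests on the evidence in~\cite{DPLB}. The upper bound uses a loss and a profile adapted to the link and is proved for $q=1$, so particular multi-index links may need more samples. We have not optimized the logarithms.

\section{Observations and Examples of Compatible Neural Architectures}\label{sec:examples}
The norm activation $\rho(v)=|v|$ of~\cite{Gulcehre,PU} and the maxout unit $\rho(v)=\max_iv_i$ of~\cite{Maxout} have gradients of norm one almost everywhere. With the absolute loss they are $1$-admissible. With the loss $-\psi(y)\hat y$, $|\psi|\le1$, they are admissible with $\kappa=\E\psi(y)^2$, provided that this number is positive. The same holds for any fixed deep network $\rho$ whose gradient has norm one, such as those of~\cite{ALG}. Hence fixed layers on top of $Ax$ do not improve on \eqref{eq:Tstar} as long as the objective is admissible.

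The optimal neuron \eqref{eq:radial} is a scalar function of the norm activation $|Ax-t|$, that is, of the distance from $x$ to a $k$-plane. Training moves this plane among all those at distance $\beta$ from the origin. One may also use the shifted logistic function $\sigma(u)=1/(1+e^{u_0-u})$. Since $e^{u_0}\sigma^{(j)}\to\exp$ in Gaussian $L^2$ as $u_0\to\infty$, it satisfies \eqref{eq:profile} at $\alpha=0$ for large $u_0$, and hence on some interval $[0,\bar\alpha]$. The proof of item 2 then applies to every $\alpha_*<\bar\alpha$.

For $m=d$, the neuron is the radial basis function $\rho(x+\beta u)$, where $u=A^\T e_1$. In this case $\Omega=\psi(y)\sigma'(\Upsilon)(ux^\T-xu^\T)$, so \eqref{eq:sgd} reduces to spherical SGD on the center. A step costs $O(d)$ operations, and the total cost is $O(d^{s/2+1}\log^2d)$.

Finally, consider a sum of neurons with fixed output weights and a loss that is linear in the output. Each neuron then follows its own iteration \eqref{eq:sgd}. Suppose that each satisfies the hypotheses of item 1 with a common $\kappa$. The failure probability $d^{-\log d}$ permits a union bound over any polynomial width. Thus, no neuron in such a network of univariate units aligns with $w$ before about $d^{s-1}$ samples, whereas one radial unit does so after about $d^{s/2}$.

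\section{Connections to Landscape Smoothing and the Low-Degree Method}\label{sec:connections}
Landscape smoothing averages the loss over random perturbations of a weight vector~\cite{BCR,DNGL}. Near initialization, it replaces the drift $\alpha^{s-1}$ by a positive combination of the monomials $\alpha^{s-1-2j}v^j$, where $v$ is the variance of the perturbation along $w$. The polynomial $Q$ in Appendix~\ref{app:radial} has this form with $v=|z|^2/\beta$. In this sense, a radial nonlinearity of arity $m$ performs the smoothing in its forward pass, at the variance $\sqrt m/d$. Our analysis of its trajectory uses the drift and martingale decomposition of~\cite{BGJ}.

Moments of the inner product of two independent copies, as in \eqref{eq:overlap}, are the basic quantity of the low-degree method~\cite{KWB}. That method does not apply directly here, because the iterates of SGD are not low-degree polynomials in the data. Lemma~\ref{lem:body} bridges the gap by reducing compositions of arbitrary length to compositions of polylogarithmic order. The construction of $\pi$ in its proof is a measure-theoretic version of the classical fact that the vertices of a maximal matching meet every edge of a hypergraph.

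\appendix

\section{Proof of Theorem~\ref{thm:drift}}\label{app:drift}
\begin{proof}
Fix $A$ with $\max_i|z_i|\le\zeta$. The proof has four parts.

\paragraph{Part (i): A Reference Model}
Choose a $q$-dimensional subspace of $\ker A$ that contains the vectors $(I-A^\T A)w_i$. Splitting $x$ accordingly gives $|x|^2=|X|^2+\chi'+\chi$. Here $\chi'$ and $\chi$ are chi-squared variables with $q$ and $d-m-q$ degrees of freedom, and $\chi$ is independent of $(y,\xi,X)$. Under $\E_0$, let $y,X,\chi$ be independent. A tilde on $a,b,f,h,\Delta_i$ means that $|x|^2$ is replaced by $|X|^2+\chi$, also inside $\theta$. Thus $\tilde a,\tilde b,\tilde f,\tilde h$ are functions of $(y,X,\chi)$ that do not involve $A$.

Given a vector $v$, the bounds
\begin{equation}\label{eq:good}
|\xi_i|\le L^4,\quad |v\cdot X|\le L^4|v|,\quad |z_i\cdot X|\le L^4\zeta,\quad |X|^2\le d/L,\quad d/2\le\chi\le|x|^2\le2d
\end{equation}
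fail with probability at most $e^{-L^7}$. The same is true under $\E_0$ for the bounds on $X$ and $\chi$. The variables estimated below are bounded by fixed polynomials in $|x|$, times powers of $\eta$ and norms of fixed vectors. By Cauchy--Schwarz, the exceptional event contributes at most $d^{-100}$ times those factors to any $L^r$-norm with $r\le P$. In this appendix and the next, these contributions are dominated by the displayed bounds, and we omit them.

By Lemma~\ref{lem:hermite} and $(I-ZZ^\T)^{-1}\succeq I$, the conditional density of $X$ given $(\xi,y)$, relative to $\mathcal N(0,I_m)$, is at most $2e^{X\cdot Z\xi}$. On \eqref{eq:good} we have $|X\cdot Z\xi|\le qL^8\zeta\le1$. Hence, for every $F(y,X)\ge0$,
\begin{equation}\label{eq:compare}
\E_A\big[F\,\mathbf 1_{\eqref{eq:good}}\big]\le C\,\E_0F .
\end{equation}

\paragraph{Part (ii): The Matrices $S$ and $\Gamma$}
Let $J=gX^\T-Xg^\T$. Substituting $\xi_i=\nu_i+X\cdot z_i$ in \eqref{eq:step} gives
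\[
\tilde\Delta_i=\nu_i\tilde f+Bz_i,\qquad B=\tilde fX^\T-\tilde hg^\T=\tilde aJ-\tilde b\,(J^\T J+\chi gg^\T).
\]
Define
\[
\Gamma=\E_0\big[\tilde b(J^\T J+\chi gg^\T)\big],\qquad\Theta=\E_0[\tilde aJ],\qquad S=I+\E_0B=I-\Gamma+\Theta,
\]
and write $|v|_\Gamma^2=v^\T\Gamma v$. The matrix $\Theta$ is antisymmetric, and $\|\Gamma\|\le C\eta^2d\le C\Lambda^{-2}$.

On \eqref{eq:good} we have $\tilde b\ge\eta^2/3$ and
\[
|Jv|^2+\chi(g\cdot v)^2\ge\tfrac12|g|^2(X\cdot v)^2+\tfrac d4(g\cdot v)^2.
\]
For a unit vector $v$, the event $|X\cdot v|\le\kappa/2$ has probability at most $\kappa/2$. Admissibility then gives $\E_0|g|^2(X\cdot v)^2\ge\kappa^3/8$. Together with \eqref{eq:compare}, this yields, for all $v$,
\begin{equation}\label{eq:coercive}
\eta^2|v|^2+\eta^2d\,\E_0(g\cdot v)^2+\eta^2d\,\E_A(g\cdot v)^2\le C|v|_\Gamma^2 .
\end{equation}

Since $g$ is a gradient, Gaussian integration by parts shows that $\E_0[gX^\T]$ is symmetric. Hence $\E_0J=0$ and $\Theta=\E_0[(\tilde a-\eta)J]$. From $|\tilde a-\eta|\le\eta^3(|X|^2+\chi)$, Cauchy--Schwarz, and \eqref{eq:coercive}, we obtain $|u^\T\Theta v|\le C\eta\sqrt d\,|u|_\Gamma|v|_\Gamma$. Therefore
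\begin{equation}\label{eq:sector}
|u^\T(S-I)v|\le2|u|_\Gamma|v|_\Gamma .
\end{equation}
In particular, $S$ is invertible and $|(S-I)v|\le|v|_\Gamma$. It follows that
\begin{equation}\label{eq:dissip}
|Sv|^2\le|v|^2-|v|_\Gamma^2,\qquad\sum_{j\ge0}|S^jv|_\Gamma^2\le|v|^2,\qquad\|S^n\|\le e^{-c\eta^2n}.
\end{equation}
The same statements hold for $S^\T$.

\paragraph{Part (iii): Decay of the Powers of $S$}
This is the usual smoothing estimate for a sectorial operator. For a unit vector $v$, put $u_j=(S^\T)^jv$ and $k_j=|(S^\T-I)u_j|$. The sequence $k_j$ is nonincreasing and bounded by one. By \eqref{eq:sector},
\[
k_j^2\le2|u_j|_\Gamma\,|(S^\T-I)u_j|_\Gamma .
\]
Summing over $n\le j<2n$ and using \eqref{eq:dissip} gives $nk_{2n}^2\le2k_n$. By induction, $nk_n\le8$ when $n$ is a power of two, and so $k_n\le C/(n+1)$ for all $n$. Since $|u_n|_\Gamma^2=u_n\cdot(I-S^\T)u_n\le k_n|u_n|$, we conclude that
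\[
\|S^n\Gamma^{1/2}\|\le C(n+1)^{-1/2}e^{-c\eta^2n}.
\]
Summation proves item 1.

\paragraph{Part (iv): Expansion of the Drift}
We have
\begin{equation}\label{eq:three}
\E_A\Delta_i=(S-I)z_i+\E_A[\nu_i\tilde f]+(\E_AB-\E_0B)z_i+\E_A[\Delta_i-\tilde\Delta_i].
\end{equation}
Passing to the tilde variables changes $|x|^2$ and $\theta^2$ by at most $\chi'$. By the Lipschitz bounds on $a$ and $b$, we get $\Delta_i-\tilde\Delta_i=c'g+c''X$, with random scalars satisfying $\|c'\|_2\le C\eta^2$ and $\|c''\|_2\le C\eta^3$. Thus \eqref{eq:coercive} gives
\[
|v\cdot\E_A[\Delta_i-\tilde\Delta_i]|\le C\eta d^{-1/2}|v|_\Gamma .
\]
Since $\eta^2T_\eta\le2$, this term can be placed in $\Gamma^{1/2}\varepsilon_i$.

For the two middle terms of \eqref{eq:three}, the definitions of $\tilde f$ and $B$ and \eqref{eq:coercive} give
\begin{equation}\label{eq:L2}
\E_0(v\cdot\tilde f)^2\le C|v|_\Gamma^2/d,\qquad\E_0|B^\T v|^2\le C|v|_\Gamma^2 .
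\end{equation}
Let $f_r(y)=\E_0[\tilde f\otimes H_r(X)\mid y]$ and $B_r(y)=\E_0[B\otimes H_r(X)\mid y]$. We view them as linear maps into $\R^m$ from tensors of orders $r$ and $r+1$, respectively. The density bound in Part (i) is square integrable, also after multiplication by $\nu_i$, so the Hermite series can be integrated term by term. With $z_{\mathbf i}=z_{i_1}\otimes\dots\otimes z_{i_r}$ for $\mathbf i\in\{1,\dots,q\}^r$, Lemma~\ref{lem:hermite} gives
\begin{align*}
\E_A[\nu_i\tilde f]&=\sum_{r\ge s-1}\sqrt{r+1}\sum_{\mathbf i,\,l}(I-Z^\T Z)_{il}\;\E\big[H_{r+1}(\xi)_{\mathbf il}\,f_r(y)\big](z_{\mathbf i}),\\
(\E_AB-\E_0B)z_i&=\sum_{r\ge s}\sum_{\mathbf i}\E\big[H_r(\xi)_{\mathbf i}\,B_r(y)\big](z_i\otimes z_{\mathbf i}).
\end{align*}
The lower terms vanish by the definition of $s$.

By Cauchy--Schwarz, Parseval's identity, and \eqref{eq:L2}, the maps $\E[\,\cdots]$ in the first line have the form $Cd^{-1/2}\Gamma^{1/2}F$, and those in the second have the form $C\Gamma^{1/2}F$. In both cases $F$ is a contraction that does not depend on $A$. Let $\F_0$ consist of those of order at most $\lceil L\rceil$. There are at most $d^C$ of them, and their orders are at least $s-1\ge2$. Let $\Gamma^{1/2}\phi_i(Z)$ be the sum of the corresponding terms.

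After multiplication by $\Gamma^{-1/2}$, the remaining terms have total norm at most $C(2q\zeta)^L\le d^{-s}\le(dT_\eta)^{-1/2}$. We place them in $\varepsilon_i$, which proves item 2. Finally, the entries of $I-Z^\T Z$ are always bounded by one. Hence
\[
\sum|c|\,\delta^r\le Cd^{-1/2}\delta^{s-1}+C\delta^{s+1}\le Cd^{-1/2}\delta^{s-1},
\]
which is item 3.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
\begin{proof}
We split the noise into a part that is small in every fixed direction and a part that is small in Euclidean norm. The index $i$ is suppressed, and we write $F^\circ=F-\E_nF$ for a quantity $F$ computed from the $n$th sample.

\paragraph{Part (i): The Decomposition}
Start from $N_0=z_0$ and $E_0=D_0=0$. Put $Y_n=E_n+D_n$ and
\[
M_n'=\big[\xi f-(a-b\,g\cdot X)(g\cdot z_n)X-b|x|^2(g\cdot N_n)g\big]^\circ,\qquad M_n''=-\big[b|x|^2(g\cdot Y_n)g\big]^\circ .
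\]
Define recursively
\begin{align*}
N_{n+1}&=SN_n+\mathbf 1_{n<\tau}M_n',\\
E_{n+1}&=SE_n+\mathbf 1_{n<\tau}\big(M_n''+\Gamma^{1/2}\varepsilon_n\big),\\
D_{n+1}&=SD_n+\mathbf 1_{n<\tau}\Gamma^{1/2}\phi(Z_n).
\end{align*}
Here $\tau$ is the first time at which $|z_n|>\zeta$, $|\phi(Z_n)|>\gamma\zeta$, or $|E_n|>\delta$, for some $i$. By \eqref{eq:step}, Theorem~\ref{thm:drift}, and induction, $z_n=N_n+E_n+D_n$ for $n\le\tau$. Thus item 1 holds with $U_n=N_n+E_n$.

All times below are at most $T$. Before $\tau$ we have
\[
|Y_n|\le R_0:=\delta+C\sqrt{T_\eta}\,\gamma\zeta .
\]
By \eqref{eq:small}, $R_0\le2\zeta$, so that $|N_n|\le1$ before $\tau$. In particular, all the processes are in $L^P$. Since $s\ge3$, we also have
\begin{equation}\label{eq:R0}
\eta\sqrt d\,R_0\le\delta/\Lambda+C\delta^{s-2}\zeta\le C\delta/\Lambda .
\end{equation}

\paragraph{Part (ii): An Energy Estimate}
Let $(V_n,R)$ be either $(z_n,1)$ or $(Y_n,R_0)$. We claim that
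\begin{equation}\label{eq:energy}
\Big\|\sum_{j<n}\mathbf 1_{j<\tau}\|S^{n-1-j}\|^2\,|V_j|_\Gamma^2\Big\|_P\le CPR^2 .
\end{equation}
Before $\tau$ we have $|V_j|\le R$ and $V_{j+1}=SV_j+\Gamma^{1/2}\varphi_j+M_j$. Here $\varphi_j=\phi(Z_j)+\varepsilon_j$ satisfies $|\varphi_j|^2\le CR^2/T_\eta$, and $M_j$ is $\Delta^\circ$ or $M_j''$, respectively. By \eqref{eq:step}, \eqref{eq:good}, and \eqref{eq:coercive},
\begin{equation}\label{eq:var}
\E_j|\Delta^\circ|^2\le C\eta^2+\frac CL|z_j|_\Gamma^2,\qquad\E_j|M_j''|^2\le C\eta^2d\,|Y_j|_\Gamma^2 .
\end{equation}
Using \eqref{eq:dissip} and $|SV_j|_\Gamma\le2|V_j|_\Gamma$, we obtain in both cases
\begin{align*}
\E_j|V_{j+1}|^2&\le|V_j|^2-|V_j|_\Gamma^2+4|V_j|_\Gamma|\varphi_j|+|\varphi_j|^2+\E_j|M_j|^2\\
&\le|V_j|^2-\tfrac12|V_j|_\Gamma^2+CR^2/T_\eta .
\end{align*}

Let $\mathcal I$ be an interval of at most $T_\eta$ times, and let $k_j=\mathbf 1_{j<\tau}|V_j|_\Gamma^2$. Telescoping gives $\E_l\sum_{j\in\mathcal I,\,j\ge l}k_j\le CR^2$ for every $l\in\mathcal I$. As in Khas'minskii's lemma, successive conditioning then yields
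\[
\E\Big(\sum_{j\in\mathcal I}k_j\Big)^P\le P!\;\E\sum_{j_1\le\dots\le j_P}k_{j_1}\cdots k_{j_P}\le P!\,(CR^2)^P .
\]
If $T_\eta=T$, one interval suffices. Otherwise the weights in \eqref{eq:energy} decay geometrically from one interval to the next, by \eqref{eq:dissip}. This proves the claim.

\paragraph{Part (iii): The Euclidean Norm of $E_n$}
By Theorem~\ref{thm:drift}, the terms $\varepsilon_j$ contribute at most $Cd^{-1/2}\le C\delta/\Lambda$ to $|E_n|$. The rest is the sum of the martingale differences $\mathbf 1_{j<\tau}S^{n-1-j}M_j''$. Their $L^P$-norms are at most $C\eta^2dR_0$, and their conditional variances are controlled by \eqref{eq:var} and \eqref{eq:energy}. Proposition~\ref{prop:ros} and \eqref{eq:R0} give
\begin{equation}\label{eq:E}
\|E_n\|_P\le C\delta/\Lambda+CP^{3/2}\eta\sqrt d\,R_0\le CL^8\delta/\Lambda .
\end{equation}
By Markov's inequality and a union bound, all the $|E_n|$ are at most $\delta$ except with probability $q(T+1)e^{-P}\le e^{-L^4}$. This proves item 3.

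\paragraph{Part (iv): The Marginals of $N_n$}
Let $\upsilon$ be the supremum of $\|v\cdot N_n\|_P$ over $i$, $n\le T$, and unit vectors $v$. It is finite. Fix $n$ and $v$, and put $v_j=(S^\T)^{n-1-j}v$. Then $|v_j|\le1$, $\sum_j|v_j|_\Gamma^2\le1$, and
\[
v\cdot N_n=v\cdot S^nz_0+\sum_{j<n}\mathbf 1_{j<\tau}\,v_j\cdot M_j' .
\]
The first term has $L^P$-norm at most $C\sqrt{P/d}$, because $A_0$ is uniform.

For $j<\tau$, apply \eqref{eq:good}, \eqref{eq:compare}, and \eqref{eq:coercive} to the three terms of $M_j'$. This gives
\[
\E_j(v_j\cdot M_j')^2\le\frac{CL^8}d\Big(|v_j|_\Gamma^2+|v_j|^2|z_j|_\Gamma^2\Big)+C\eta^4d^2\,\E_0\big[(g\cdot N_j)^2(g\cdot v_j)^2\big],
\]
where $\E_0$ acts on $g$ only. By Minkowski's inequality and \eqref{eq:coercive}, the last term has $L^{P/2}$-norm at most $C\eta^2d\,\upsilon^2|v_j|_\Gamma^2$. With \eqref{eq:energy}, the sum of the conditional variances therefore has $L^{P/2}$-norm at most $CL^{13}/d+C\upsilon^2/\Lambda^2$. Similarly, \eqref{eq:good} and \eqref{eq:compare} give
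\[
\|\mathbf 1_{j<\tau}\,v_j\cdot M_j'\|_P\le CL^4\eta+C\eta^2d\,\upsilon .
\]
Proposition~\ref{prop:ros} now yields $\upsilon\le CL^5(L^7d^{-1/2}+\upsilon/\Lambda)$. Hence $\upsilon\le CL^{12}d^{-1/2}$.

\paragraph{Part (v): Inner Products of Independent Copies}
Summing over coordinates gives $\|N_n\|_P\le\sqrt m\,\upsilon$. Let $\bar e$ be the right side of \eqref{eq:E}. Expand $U\cdot U'$ into four terms, and in each term condition on one of the two independent factors. This gives
\[
\|U_{i,n}\cdot U'_{i',n'}\|_P\le\sqrt m\,\upsilon^2+2\upsilon\bar e+\bar e^2\le(m^{1/4}\upsilon+\bar e)^2\le(CL^{12}\delta/\Lambda)^2 .
\]
For large $d$ this is at most $\delta^2/64$, which proves item 2.
\end{proof}

\section{Proof of Proposition~\ref{prop:radial}}\label{app:radial}
\begin{proof}
We have $\|\Upsilon-X_1\|_2=\sqrt{2m}/(2\beta)\le1/\lambda$. Hence $\E_0(g\cdot e_1)^2$ tends to $\E\psi(y)^2\,\E\sigma'(X_1)^2>0$ as $\lambda\to\infty$, uniformly in $m$. This proves admissibility.

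Write $X=\xi z+X'$, where $X'\sim\mathcal N(0,I-zz^\T)$ is independent of $(\xi,y)$. The operator $\partial=z\cdot\nabla_X$ acts as $d/d\xi$ at fixed $X'$. Gaussian integration by parts in $X'$ gives
\[
\E_A\big[\xi g-(g\cdot z)X\big]=(I-zz^\T)V,\qquad V=\E_A\big[\psi(y)\,(\xi-\partial)\nabla\rho(X-t)\big].
\]
Let $F$ be a smooth function of $\xi$ with polynomially bounded derivatives. Then $\E[\xi F-F']=0$ and, for $j\ge s$,
\[
\E\big[\He_j(\xi)(\xi F-F')\big]=j\,\E[\He_{j-1}F]=j\,\E\big[\He_{j-s}F^{(s-1)}\big].
\]
Since $\psi_j=0$ for $1\le j<s$, expanding $\E[\psi(y)\mid\xi]$ gives $V=\E_A[\tilde\psi(\xi)\,\partial^{s-1}\nabla\rho(X-t)]$. By the Leibniz rule,
\begin{equation}\label{eq:V}
V=e_1\,\E_A\big[\tilde\psi\,\partial^{s-1}\sigma'(\Upsilon)\big]+\frac1\beta\E_A\big[\tilde\psi\,X\,\partial^{s-1}\sigma'(\Upsilon)\big]+\frac{s-1}\beta\,z\,\E_A\big[\tilde\psi\,\partial^{s-2}\sigma'(\Upsilon)\big].
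\end{equation}

Now $\partial\Upsilon=\alpha+z\cdot X/\beta$, $\partial^2\Upsilon=|z|^2/\beta$, and $\partial^3\Upsilon=0$. Thus
\[
\partial^n\sigma'(\Upsilon)=\sum_{0\le j\le n/2}c_{n,j}\,\sigma^{(n+1-j)}(\Upsilon)\,(\partial\Upsilon)^{n-2j}\Big(\frac{|z|^2}\beta\Big)^j,\qquad c_{n,j}=\frac{n!}{2^jj!(n-2j)!}.
\]
Every fixed $L^p$-norm of $z\cdot X/\beta$ is at most $C|z|/\beta\le Cr$, and $r\le2|z|$. Testing against unit vectors shows that the last two terms of \eqref{eq:V} have norm at most $Cr^{s-2}|z|/\beta$. Replacing $\partial\Upsilon$ by $\alpha$ in the first term causes an error of the same size. Hence $|V-Qe_1|\le Cr^{s-2}|z|/\beta$, where
\[
Q=\sum_{0\le j\le(s-1)/2}c_{s-1,j}\,\E_A\big[\tilde\psi(\xi)\sigma^{(s-j)}(\Upsilon)\big]\,\alpha^{s-1-2j}\Big(\frac{|z|^2}\beta\Big)^j .
\]

The variables $\xi$ and $X_1$ are jointly Gaussian with unit variances and correlation $\alpha$. By \eqref{eq:profile}, compactness of $[0,\bar\alpha]$, and $\|\Upsilon-X_1\|_2\le1/\lambda$, all the expectations in $Q$ are at least $c$ when $\lambda$ is large. Keeping the first and last terms gives $Q\ge c\alpha r^{s-2}$ for even $s$, and $Q\ge cr^{s-1}\ge c\alpha r^{s-2}$ for odd $s$.

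Finally, $|g\cdot z|\le C|\partial\Upsilon|$. The mean of the right side of \eqref{eq:taylor} is therefore at most $C\eta^2d\,(d^{-1/2}+\alpha+|z|/\beta)$. Since $(I-zz^\T)e_1=e_1-\alpha z$, this proves \eqref{eq:raddrift}.
\end{proof}

\end{document}
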